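\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\bh}{\mathbf h}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}

\title{Byzantine Clients Cost Only Width:\\ Federated Learning of ReLU Representations in Polynomial Time}
\author{Claude}
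\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider federated learning in which $m$ honest clients share a hidden layer of $r$ ReLU neurons, each client has its own linear head, and $f$ further clients are Byzantine. Existing guarantees for nonlinear representations in this setting need a warm start and a small fraction of adversaries. For Gaussian inputs, bounded biases and $\mu$-diverse heads, we remove both conditions. We give a polynomial-time protocol that, for any number of adversaries, learns one shared layer on which every honest client attains error $\eps$. It makes no rank or separation assumption on the neurons. The number of samples per client depends on the input dimension $d$ only through $d/(m+f)$ and $\log d$. The learned layer has at most $r+\lfloor(1+\eps)f/(\mu m)\rfloor$ hyperplanes. This is optimal: with fewer than $r+\lfloor f/(\mu m)\rfloor$, every protocol has an error floor, even with unlimited data and time. For balanced heads, the breakdown point of a layer with $K$ hyperplanes is therefore exactly $1-r/(K+1)$. The protocol replaces robust averaging by an aggregation rule that returns a subspace, from which adversaries cannot remove the honest signal.
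\end{abstract}

\section{Introduction}

A federated system must cope both with honest clients whose data differ and with Byzantine clients who send arbitrary messages. If all clients use one model, these two difficulties together produce an error that no amount of data removes \cite{KHJ22,AFG23}. A natural remedy is to share only a representation and to let each client fit its own linear head \cite{CHMS21,MIGH23}.

Toso, Anderson, Pinot and Gupta \cite{TAPG26} showed that this remedy works locally for nonlinear representations.\footnote{Appendix~\ref{app:related} discusses related work and the origin of our tools.} Their guarantee has three limitations. First, the iterates must start and stay near the true representation, so the problem of finding the features is left aside. Second, the robustness coefficient $\kappa=O(f/n)$ of the aggregator must lie below a problem-dependent threshold, where $n$ is the total number of clients. They ask whether this restriction is fundamental. Third, their bound contains a term of order $\kappa p/\tau$, where $p$ counts all parameters of the representation and $\tau$ is the batch size of a single client. For a constant fraction of adversaries, this term does not improve as clients are added. This leaves the following question open: \emph{can a federation learn a neural representation from scratch, efficiently and with the benefit of pooled data, no matter how many of its members are adversarial?}

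We answer it affirmatively for a hidden layer of ReLU neurons with Gaussian inputs. There are two obstacles. Each client's own regression function is a network with output weights of arbitrary signs, which is hard to learn in isolation \cite{DKKZ20}. Clients therefore need each other for computational reasons as well as statistical ones. Yet the server cannot average their messages, because no robust average exists once $f\geq n/2$.

Personalization offers a way around both. A false neuron does no harm, since an honest head can give it weight zero. The server only has to make sure that no true neuron is missing. We therefore aggregate messages into a \emph{subspace} that nearly contains the relevant linear combinations of the honest signals. We apply this rule to tensors of growing order, decode a list of neurons from the result, and shorten the list by giving each client a unit budget to spend on it.

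\medskip
\noindent\textbf{Informal main result.} Let $m=n-f$ be the number of honest clients, and let $\mu$ measure the diversity of their heads (Assumption~\ref{as:div}). For bounded biases and noise level, and for every $f<n$, our protocol gives each honest client prediction error $\eps$ with high probability. It runs in time $\poly(n,d,1/\mu,1/\eps)$, and
\[
\text{width}\ \leq\ \underbrace{r}_{\text{true layer}}+\underbrace{\Big\lfloor(1+\eps)\frac{f}{\mu m}\Big\rfloor}_{\text{adversaries}},\qquad
\text{samples per client}\ \leq\ \underbrace{\Big(1+\frac dn\Big)}_{\text{pooling}}\poly\Big(\frac{n}{\mu m},\frac1\eps,\log(nd)\Big).
\]
Here width counts hyperplanes, each of which carries the two neurons facing its two sides.

\medskip
\noindent\textbf{Contributions.}

\smallskip
\noindent$\bullet$ We introduce span aggregation. Its guarantee needs neither an honest majority nor similar honest messages (Lemma~\ref{lem:span}).

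\smallskip
\noindent$\bullet$ We use it to learn a shared ReLU layer in polynomial time against any number of adversaries (Theorem~\ref{thm:main}). To our knowledge, this is the first efficient Byzantine-robust guarantee for recovering a nonlinear representation without a warm start.

\smallskip
\noindent$\bullet$ We prove that the width of our layer is optimal, including the constant (Theorem~\ref{thm:lower}). In our model, a restriction on $f/n$ is unavoidable at the true width and is lifted by widening the layer. For balanced heads we determine this trade-off exactly (Corollary~\ref{cor:breakdown}).

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{L^q}$ is the $L^q$ norm of a random variable. Functions on $\R^d$ are regarded as random variables under $\mathcal N(0,I_d)$. The standard normal density is $\varphi$. Tensors of order $j$ are identified with vectors in $\R^{d^j}$, and $C$ denotes sufficiently large absolute constants. Running times refer to real arithmetic with Gaussian sampling and eigendecompositions.

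\section{Problem Formulation}

\subsection{The Adversarial Federation}

A trusted server communicates with $n$ clients in synchronous rounds. An unknown set $\cH\subseteq[n]$ of $m=n-f\geq1$ clients is honest. The other $f$ clients may collude and have unlimited computing power. They know the model parameters and see all past and current data and messages before they reply. Malformed messages are replaced by zero.

\medskip
\noindent\textbf{Data.} As in \cite{TAPG26}, honest clients use a fresh i.i.d.\ batch in every round. These batches and the random coins of the protocol are independent of each other and of the past.

\subsection{Shared ReLU Layer and Personalized Heads}

For a unit vector $w\in\R^d$, with $d\geq2$, and a bias $b\in\R$, write $\theta=(w,b)$ and $\phi_\theta(x)=(\ip wx-b)_+$. Honest client $i$ observes
\[
Y=F_i(X)+V,\qquad F_i=\sum_{a=1}^r h_{ia}\,\phi_{\theta_a}.
\]
The neurons $\theta_a=(w_a,b_a)$ are shared, and the head $\bh_i=(h_{ia})_a\in\R^r$ is personal. The parameters $\theta$ and $-\theta$ describe the same hyperplane, and
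\[
\dist(\theta,\theta')=\min\{\|\theta-\theta'\|,\|\theta+\theta'\|\}
\]
is a metric on hyperplanes. A finite set $\Theta$ of parameters defines the representation $\Phi_\Theta=(\phi_\theta,\phi_{-\theta})_{\theta\in\Theta}$. We call $|\Theta|$ its \emph{width}.

\medskip
\noindent\textbf{Goal.} The server must publish a single small set $\Theta$ such that every honest client can approximate $F_i$ by a linear head on $\Phi_\Theta$.

\subsection{Assumptions}

\begin{assumption}[Data and scale]\label{as:data}
For honest clients, $X\sim\mathcal N(0,I_d)$, $\E[V\mid X]=0$, and $\E[e^{\lambda V}\mid X]\leq e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$. Moreover, $|b_a|\leq B$ and $\|\bh_i\|_1\leq1$.
\end{assumption}

\begin{assumption}[Diversity]\label{as:div}
There is $\mu>0$ such that $\frac1m\sum_{i\in\cH}|\ip{\bh_i}{z}|\geq\mu\|z\|_\infty$ for all $z\in\R^r$.
\end{assumption}

Assumption~\ref{as:div} is the usual task-diversity condition \cite{TJJ21,CHMS21}, written in the norm that gives sharp constants. To see this, let $\lambda$ be the smallest eigenvalue of $\frac1m\sum_{i\in\cH}\bh_i\bh_i^\top$. The best $\mu$ satisfies $\lambda\leq\mu\leq\sqrt{r\lambda}$. The first inequality follows from $|\ip{\bh_i}z|\leq\|z\|_\infty$, and the second from Cauchy--Schwarz applied to an eigenvector.

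Summing the assumption over the basis vectors $z=e_a$ gives $\mu\leq1/r$. We call the heads \emph{balanced} if $\mu=1/r$. Heads spread evenly over $e_1,\dots,e_r$ are balanced. Independent uniform heads in $\{\pm1/r\}^r$ become balanced as $m\to\infty$.

The directions $w_a$ are unrestricted. They may be linearly dependent or arbitrarily close, and $r$ may exceed $d$. Both assumptions are in force from now on.

\section{The Protocol}\label{sec:protocol}

The protocol takes as input $\eps,\delta\in(0,1/2]$, the bounds $B$ and $\sigma$, and
\[
\alpha:=\mu m/n\in(0,1].
\]
It does not need to know $r$ or $f$. Set
\[
L=2+B+2\sigma,\qquad \xi=\frac{\alpha\eps}{8},\qquad s=\frac{\xi\eps}{8(3+B)},\qquad \eta=\frac{s\xi}{8}.
\]
For an integer $J$, let
\begin{equation}\label{eq:k}
\gamma^2=\frac{\varphi(B+1)^2}{2J^3},\qquad k=\bigg\lceil\Big(\frac{448L^2J\lceil\log_2d\rceil}{\alpha^2\gamma^2}\Big)^2\bigg\rceil .
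\end{equation}
We take the least $J\geq2$ with $J\geq108\eta^{-2}\log(5\sqrt k)$. It exists because $k$ is polynomial in $J$. Finally, set $N=(J+1)^2$, $\zeta=k^{-1/4}$ and $\tau=\lceil4k^3(1+d/n)\rceil$.

\begin{definition}[Span aggregator]
Given $G_1,\dots,G_n\in\R^{D\times q}$, a radius $R$ and an integer $1\leq D'\leq D$, let $\widetilde G_i=G_i\mathbf 1\{\|G_i\|_F\leq R\}$. Then $\mathsf{Span}_{R,D'}(G_1,\dots,G_n)$ is a $D\times D'$ matrix whose columns are orthonormal eigenvectors for the $D'$ largest eigenvalues of $\sum_{i=1}^n\widetilde G_i\widetilde G_i^\top$.
\end{definition}

\begin{definition}[Tensor train]
A tensor train is a sequence $U_0=1$, $U_j=(U_{j-1}\otimes I_d)A_j$, where each \emph{core} $A_j\in\R^{k_{j-1}d\times k_j}$ has orthonormal columns and $k_0=1$. Thus $U_j\in\R^{d^j\times k_j}$ has orthonormal columns. Only the cores are stored.
\end{definition}

\begin{definition}[Iterated sums]
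Given an input $X$, a client draws independent $g_1,\dots,g_N\sim\mathcal N(0,I_d)$ and sets $Z_t=X/\sqrt N+g_t-\frac1N\sum_{t'}g_{t'}$. The iterated sum of order $j$ is
\[
S_j=\binom Nj^{-1/2}\sum_{1\leq t_1<\dots<t_j\leq N}Z_{t_1}\otimes\dots\otimes Z_{t_j}.
\]
\end{definition}

\noindent\textbf{Step 1: Subspaces.} For $j=1,\dots,J$, the server sets $Q=U_{j-1}\otimes I_d$. While $Q$ has $D>k$ columns, it runs the following round.
\begin{enumerate}
\item The server broadcasts the cores of $Q$. They define the random $D\times q$ matrix
\[
\Psi=Q^\top S_1\quad(j=1),\qquad \Psi=\big[\,Q^\top S_j,\ \ Q^\top S_{j+1}U_1\,\big]\quad(j\geq2),
\]
where $S_{j+1}$ is read as a $d^j\times d$ matrix. Note that $q\leq k+1$.
\item Honest client $i$ sends the average $G_i$ of $\widetilde Y\Psi$ over $\tau$ samples, where $\widetilde Y=(Y/L)\mathbf 1\{|Y|\leq L/\zeta\}$.
\item The server replaces $Q$ by $QA$, where $A=\mathsf{Span}_{R,D'}(G_1,\dots,G_n)$ with $D'=\max\{k,\lceil D/2\rceil\}$ and $R^2=\zeta^{-2}\big(1+Dq/(\zeta^2\tau)\big)$.
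\end{enumerate}
When at most $k$ columns remain, the server sets $U_j=Q$.

\medskip
\noindent\textbf{Step 2: Decoding.} The server runs the following sampler $4k$ times. Let $x_J$ be a uniformly random standard basis vector of $\R^{k_J}$. For $j=J,\dots,1$:
\begin{enumerate}
\item Reshape $A_jx_j$ into a $k_{j-1}\times d$ matrix $M_j$, and record a top right singular vector $v_j$ of $M_j$.
\item Draw $g_j$ with density $g\mapsto\|M_jg\|^2$ relative to $\mathcal N(0,I_d)$, and set $x_{j-1}=M_jg_j/\|M_jg_j\|$.
\end{enumerate}
Steps 1 and 2 are repeated $\lceil4\log(3/(\alpha\delta))\rceil$ times. The candidate set $\cC$ consists of all pairs $(v,b)$ with $v$ recorded and $b\in\eta\mathbb Z\cap[-B,B]$.

\medskip
\noindent\textbf{Step 3: Selection.} Let $\rho(t)=(1-t^2)_+^2$. For $\theta=(v,b)$, define the test function
\[
\chi_\theta(x)=\frac{\rho''\big((\ip vx-b)/s\big)}{s^2\,\varphi(\ip vx)}.
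\]
For each $\theta\in\cC$, honest client $i$ computes the average $\widehat y_i(\theta)$ of $Y\chi_\theta(X)$ over one batch of size
\[
\tau'=\big\lceil CL^4\big(s^2\xi\varphi(B+1)\big)^{-2}\log(n|\cC|/\delta)\big\rceil,
\]
and sends the \emph{bid} $t_i(\theta)=(|\widehat y_i(\theta)|-2\xi)_+$. Negative bids count as zero.

The server gives each client a budget of $1$, sets $\Theta=\emptyset$, and scans $\cC$ once in any order. It skips $\theta$ if $\theta$ is within distance $\eps/4$ of $\Theta$. Otherwise it collects the bids $t_i(\theta)$ that do not exceed the bidder's remaining budget. If they total at least $\alpha n/(1+\eps)$, it adds $\theta$ to $\Theta$ and deducts these bids from the budgets.

\medskip
\noindent\textbf{Step 4: Heads.} The server publishes $\Theta$. Using $\tau'$ fresh samples, honest client $i$ minimizes the empirical squared loss of $\ip{\bh}{\Phi_\Theta}$ over $\|\bh\|_1\leq1$, up to additive error $\eps^2/4$. We call the resulting predictor $\widehat F_i$.

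\section{Theoretical Guarantees}

We first state the guarantee for one round of aggregation. We then give the guarantee for the whole protocol, the matching lower bound, and the resulting breakdown point.

\begin{lemma}[Span Aggregation Bound]\label{lem:span}
Let the honest messages $G_i\in\R^{D\times q}$ be independent. Suppose that $\|\E G_i\|_F\leq1$ and that $\operatorname{Var}\ip{G_i}{E}\leq\nu^2\leq1$ whenever $\|E\|_F=1$. Let $A=\mathsf{Span}_{R,D'}(G_1,\dots,G_n)$ with $R^2=(1+Dq\nu^2)/\zeta^2$. Then, for every adversary and every fixed $\beta\in\R^{\cH}$ with $\|\beta\|_\infty\leq1/(\alpha n)$,
\[
\E\Big\|(I-AA^\top)\sum_{i\in\cH}\beta_i\,\E G_i\Big\|^2\leq\frac{3}{\alpha^2}\Big(\frac{1+Dq\nu^2}{\zeta^2D'}+\frac{Dq\nu^2}{n}+3\zeta^2\Big).
\]
\end{lemma}

\noindent\textbf{Discussion:} The aggregator does not know $\beta$. The analysis can therefore choose $\beta$ to cancel all neurons except one, and then follow that neuron alone. Because each round at most halves the dimension, the first term does not grow with $D$. The dimension enters only through the second term, where it is divided by $n$. The proof is in Appendix~\ref{app:span}.

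\begin{theorem}[Global Recovery with Optimal Width]\label{thm:main}
Let
\[
P=\Big(\frac{(1+\sigma)\,e^{B^2}\log(nd/\delta)}{\alpha\eps}\Big)^{C}.
\]
The protocol uses at most $P$ rounds and $P\cdot\poly(n,d)$ operations. Each honest client draws at most $P(1+d/n)$ samples in total and sends at most $Pd$ numbers. The output always satisfies $|\Theta|\leq(1+\eps)/\alpha$. For every $f<n$ and every adversary, the following hold with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] every true neuron $\theta_a$ is within distance $\eps/2$ of $\Theta$;
\item[(ii)] $|\Theta|\leq r+\big\lfloor(1+\eps)f/(\mu m)\big\rfloor$;
\item[(iii)] $\|\widehat F_i-F_i\|_{L^2}\leq\eps$ for every $i\in\cH$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion:} The theorem needs no initialization and no upper bound on $f/n$. It covers each honest client, and hence also their average loss. When $n\geq d$ and $\alpha,\eps,\delta,B,\sigma$ are fixed, a client needs only $\operatorname{polylog}(nd)$ samples, although the layer has about $rd$ parameters. If $(1+\eps)f<\mu m$, the width is at most $r$. The proof is in Appendices~\ref{app:span}--\ref{app:select}.

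\begin{theorem}[Width Lower Bound]\label{thm:lower}
Suppose that $\mu\leq1/r$, that $\mu m$ is a positive integer, and that $d\geq K^\star:=r+\lfloor f/(\mu m)\rfloor$. Consider any protocol, with unlimited samples and computation, that publishes a representation $\Phi$. Suppose that $\Phi$ is a ReLU layer of width at most $K$, or any square-integrable map into $\R^K$. Then there are an instance with $B=\sigma=0$ and an adversary for which
\[
\E\Big[\frac1m\sum_{i\in\cH}\min_{\bh}\big\|\ip{\bh}{\Phi}-F_i\big\|_{L^2}^2\Big]\geq\frac{\mu r}{4}\Big(1-\frac{K}{K^\star}\Big).
\]
\end{theorem}

\noindent\textbf{Discussion:} When $\mu m$ is an integer and $\eps f<1$, the bound in Theorem~\ref{thm:main}(ii) equals $K^\star$. Thus $K^\star$ is exactly the least width at which the error can be driven to zero, and that width is attained in polynomial time. If one counts output coordinates instead of hyperplanes, our representation is within a factor of two of the best possible among all architectures. The proof is in Appendix~\ref{app:lower}.

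\begin{corollary}[Breakdown Point]\label{cor:breakdown}
Fix a width $K\geq r$ and run the protocol with $\alpha=(1+2\eps)/(K+1)$. Then $|\Theta|\leq K$, and conclusions (i) and (iii) of Theorem~\ref{thm:main} hold with probability at least $1-\delta$ whenever
\[
\frac fn\leq1-\frac{1+2\eps}{\mu(K+1)}.
\]
Conversely, suppose that $r$ divides $m$, that $d\geq rn/m$, and that $f/n\geq1-r/(K+1)$. Then every protocol of width $K$ has expected honest-average squared error at least $1/(4(K+1))$ on some instance with balanced heads.
\end{corollary}

\noindent\textbf{Key takeaway:} For balanced heads, the breakdown point at width $K$ is $1-r/(K+1)$. A layer of the true width tolerates only a fraction $1/(r+1)$ of adversaries, whatever aggregator is used. Doubling the width tolerates every minority, and widening tenfold tolerates $90\%$. The server chooses $K$ and needs no estimate of $r$, $f$ or $\mu$. The proof is in Appendix~\ref{app:lower}.

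\medskip
Finally, honest clients cannot escape the adversaries by gathering more data and learning alone.

\begin{proposition}[Learning Alone]\label{prop:alone}
For every even $r$, there is a family of instances with $B=\sigma=0$, $m=2r$ and $\mu=1/(3r)$ that has the following property. Suppose that some client can learn its own function to error $\eps$ throughout the family, from its own samples, in time $\poly(d,r,1/\eps)$. Then every bias-free ReLU network with $r/2$ neurons and output weights of $\ell_1$ norm at most $1$ can be learned under Gaussian inputs in time $\poly(d,r,1/\eps)$.
\end{proposition}

\noindent\textbf{Discussion:} The latter problem has superpolynomial lower bounds for correlational statistical query algorithms \cite{DKKZ20}. By Theorem~\ref{thm:main}, the same clients all succeed in polynomial time when they collaborate, even among polynomially many adversaries. The proof is in Appendix~\ref{app:lower}.

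\section{Conclusion and Future Work}

A shared ReLU layer can be learned from scratch in polynomial time against any number of Byzantine clients. The adversaries force $\lfloor f/(\mu m)\rfloor$ extra hyperplanes into the layer, and they cause no error floor once that room is provided.

Our result is global, but its model is narrower than that of \cite{TAPG26}, which allows general smooth representations and client-specific input distributions. We use a common Gaussian input law in an essential way, and relaxing it is the main open problem. The polynomial $P$ also has a large degree, so the protocol is not practical as stated. It would be valuable to know whether gradient training of a wide layer can reach the same breakdown point.

\appendix

\section{Appendix Roadmap}

Appendix~\ref{app:related} reviews related work, and Appendix~\ref{app:prelim} proves the preliminary facts that we need. Appendix~\ref{app:roadmap} outlines the proof of Theorem~\ref{thm:main}, which occupies Appendices~\ref{app:span}--\ref{app:select}. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}, Corollary~\ref{cor:breakdown} and Proposition~\ref{prop:alone}.

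\section{Related Work}\label{app:related}

\noindent\textbf{Personalization under attack.} The closest work is \cite{TAPG26}, from which we take the problem. Earlier analyses treat partially personalized objectives \cite{MIGH23} and interpolation between local and global losses \cite{AEG24}. Contaminated multi-task learning has been studied for linear representations \cite{TGF23,HFY25} and under local strong convexity \cite{TLA26}. None of these works finds a nonlinear representation from an uninformed start.

\medskip
\noindent\textbf{Adversarial majorities.} List-decodable learning \cite{CSV17} handles a corrupted majority by returning several models, one of which is good. It has been developed for batches \cite{DJKS23} and for federated learning \cite{LiD24}. Christiano \cite{Chr16} protects every honest subset of users in prediction with expert advice. In our setting the list consists of individual neurons, so it forms a single representation that serves all honest heads.

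\medskip
\noindent\textbf{Learning ReLU layers.} Vector-valued two-layer networks can be learned under rank conditions on the hidden weights \cite{GKLW19,BJW19}. Collins et al.\ \cite{CHS24} recover a feature subspace from many classification tasks, at a cost exponential in $r$. For a single network with positive output weights, Diakonikolas and Kane \cite{DK24} obtained time $\poly(d,r)2^{\poly(1/\eps)}$, and fully polynomial algorithms were found recently \cite{DDWZ26,Zhe26}. The algorithm of \cite{DDWZ26} also builds and prunes a list of directions. A constant number of negative weights can be allowed as well \cite{Neg27}. These results do not treat Byzantine clients, and our heads may have any signs.

\medskip
\noindent\textbf{Origin of the tools.} Building nested subspaces of moment tensors, one order at a time, is due to Liu and Li \cite{LL22} and was generalized in \cite{DK24}. Such subspaces are tensor trains \cite{Ose11}. Iterated sums are discrete multiple Wiener integrals \cite{Ito51}, and evaluating them by dynamic programming is standard in signature methods \cite{KO19}. Keeping a leading eigenspace in order to retain a minority signal appears in list-decodable mean estimation \cite{DKKLT21}. Our decoder uses sequential sampling of tensor networks \cite{FV12}. Its analysis borrows the fourth-moment method for random measurements \cite{AE07} and the conditioning idea behind de Finetti theorems \cite{BH13}. The budgets in Step 3 resemble priceable rules for committee elections \cite{PS20}.

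\section{Technical Preliminaries}\label{app:prelim}

Integrating the tail bound $\Prob(|V|>t)\leq2e^{-t^2/(2\sigma^2)}$ gives $\E V^4\leq16\sigma^4$. Hence every honest label satisfies
\begin{equation}\label{eq:Y4}
\|Y\|_{L^4}\leq3^{1/4}+B+2\sigma\leq L .
\end{equation}
The labels and all neurons with bias in $[-B,B]$ have sub-Gaussian norm $O(L)$.

\begin{lemma}[Isolating a neuron]\label{lem:dual}
For every $a\in[r]$, there is $\beta\in\R^{\cH}$ with $\|\beta\|_\infty\leq1/(\alpha n)$ and $\sum_{i\in\cH}\beta_iF_i=\phi_{\theta_a}$.
\end{lemma}

\begin{proof}
Recall that $\alpha n=\mu m$. The compact convex set $\{\sum_i\beta_i\bh_i:\|\beta\|_\infty\leq1/(\mu m)\}$ has support function $\frac1{\mu m}\sum_i|\ip{\bh_i}z|\geq\|z\|_\infty\geq\ip{e_a}z$. It therefore contains $e_a$.
\end{proof}

Let $\He_j$ be the probabilists' Hermite polynomials, and let $H_j=\He_j/\sqrt{j!}$. For $x\sim\mathcal N(0,1)$, put $c_j(b)=\E[(x-b)_+H_j(x)]$. A single coefficient can vanish, but two consecutive ones cannot both be small. This is why Step 1 uses orders $j$ and $j+1$ together.

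\begin{lemma}[Hermite coefficients]\label{lem:hermite}
If $|b|\leq B$, then $c_1(b)^2\geq\gamma^2$, and $c_j(b)^2+c_{j+1}(b)^2\geq\gamma^2$ for $2\leq j\leq J$.
\end{lemma}

\begin{proof}
We have $(\He_{j-1}\varphi)'=-\He_j\varphi$. Integration by parts gives $c_1(b)=\Prob(x>b)\geq\varphi(B+1)$ and
\[
c_j(b)=\frac{\varphi(b)H_{j-2}(b)}{\sqrt{j(j-1)}}\qquad(j\geq2).
\]
For $l\geq1$, the identities $H_l'=\sqrt l\,H_{l-1}$ and $H_{l-1}'(t)=tH_{l-1}(t)-\sqrt l\,H_l(t)$ imply
\[
(H_l^2+H_{l-1}^2)'(t)=2tH_{l-1}(t)^2 .
\]
So $H_l^2+H_{l-1}^2$ is smallest at $0$. Its value there is $\binom{2u}{u}4^{-u}\geq\frac1{2u+1}\geq\frac1{l+1}$, where $u=\lfloor l/2\rfloor$. Taking $l=j-1$ gives $c_j(b)^2+c_{j+1}(b)^2\geq\varphi(b)^2/(j^2(j+1))\geq\gamma^2$.
\end{proof}

\begin{lemma}[Iterated sums]\label{lem:sums}
Let $X\sim\mathcal N(0,I_d)$.
\begin{enumerate}
\item[(a)] The entries of $S_1,\dots,S_{J+1}$ together form an orthonormal family in $L^2$.
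\item[(b)] For $\theta=(w,b)$ and $j\leq J+1$, we have $\E[\phi_\theta(X)S_j]=\omega_jc_j(b)\,w^{\otimes j}$, where $1/2\leq\omega_j^2\leq1$.
\item[(c)] For any tensor train, $U_j^\top S_j$ can be computed in time polynomial in $N$ and the size of the cores.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $Z_t$ are centered and jointly Gaussian, with $\E[Z_tZ_{t'}^\top]=\mathbf 1\{t=t'\}I_d$. They are therefore independent standard Gaussians. Also, $X=N^{-1/2}\sum_tZ_t$.

(a) The entry $(l_1,\dots,l_j)$ of $S_j$ is the normalized sum of the $\binom Nj$ monomials $Z_{t_1,l_1}\cdots Z_{t_j,l_j}$ with $t_1<\dots<t_j$. Each such monomial determines $j$ and $(l_1,\dots,l_j)$. Distinct multilinear monomials are orthonormal, which proves the claim.

(b) Put $z_t=\ip w{Z_t}$ and $x=\ip wX$. Given $z_1,\dots,z_N$, the vectors $Z_t$ are independent with means $z_tw$. By exchangeability,
\[
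\E[\phi_\theta(X)S_j]=\binom Nj^{1/2}\E[(x-b)_+z_1\cdots z_j]\,w^{\otimes j}.
\]
We claim that $\E[z_1\cdots z_j\mid x]=N^{-j/2}\He_j(x)$. Indeed, both sides have inner product $(\lambda/\sqrt N)^j$ with $e^{\lambda x-\lambda^2/2}$ for every $\lambda$, and these exponentials span a dense subspace of $L^2$. This proves the formula with $\omega_j^2=\prod_{l<j}(1-l/N)\geq1-j^2/(2N)\geq1/2$.

(c) Let $\pi_{l,t}=U_l^\top\sum_{t_1<\dots<t_l\leq t}Z_{t_1}\otimes\dots\otimes Z_{t_l}$. Then $\pi_{0,t}=1$ and $\pi_{l,0}=0$ for $l\geq1$. Splitting the sum according to whether $t_l=t$ gives
\[
\pi_{l,t}=\pi_{l,t-1}+A_l^\top(\pi_{l-1,t-1}\otimes Z_t).
\]
Finally, $U_j^\top S_j=\binom Nj^{-1/2}\pi_{j,N}$.
\end{proof}

\section{Proof Roadmap}\label{app:roadmap}

We fix one true neuron, with direction $w$, and follow it through the protocol.

\medskip
\noindent\textbf{Retaining the neuron.} By Lemma~\ref{lem:dual}, a fixed combination of the expected honest messages isolates this neuron. Span aggregation loses only a small part of that combination in each round. The losses add up without being amplified, so the range of $U_J$ retains half of the squared norm of $w^{\otimes J}$ (Lemma~\ref{lem:retain}).

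\medskip
\noindent\textbf{Decoding.} The rest of that range may have been chosen by the adversary. We show that the sampler finds $w$ with probability at least $1/(4k)$ regardless (Lemma~\ref{lem:decode}).

\medskip
\noindent\textbf{Selection.} The test function $\chi_\theta$ measures how much a client's regression function bends along the hyperplane $\theta$ (Lemma~\ref{lem:test}). Honest clients can afford all true hyperplanes and bid nothing on false ones. The adversaries must therefore pay for every false hyperplane themselves.

\section{Span Aggregation and the Subspaces}\label{app:span}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
We have $\|\beta\|^2\leq1/(\alpha^2n)$ and $\|\beta\|_1\leq1/\alpha$. Since $\E\|G_i\|_F^2\leq1+Dq\nu^2$, Markov's inequality shows that an honest message is discarded with probability at most $\zeta^2$. With all sums over $\cH$, write
\[
\sum\beta_i\E G_i=\underbrace{\sum\beta_i\widetilde G_i}_{T_1}+\underbrace{\sum\beta_i(\E\widetilde G_i-\widetilde G_i)}_{T_2}+\underbrace{\sum\beta_i(\E G_i-\E\widetilde G_i)}_{T_3}.
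\]

The matrix $\sum_{i=1}^n\widetilde G_i\widetilde G_i^\top$ has trace at most $nR^2$. Its eigenvalues beyond the first $D'$ are thus at most $nR^2/D'$. For a unit vector $x$ with $A^\top x=0$, Cauchy--Schwarz gives
\[
\|x^\top T_1\|^2\leq\|\beta\|^2\sum_{i\in\cH}\|x^\top\widetilde G_i\|^2\leq\|\beta\|^2\sum_{i=1}^n\|x^\top\widetilde G_i\|^2\leq\frac{R^2}{\alpha^2D'}.
\]
So $\|(I-AA^\top)T_1\|^2\leq R^2/(\alpha^2D')$ for all adversarial messages.

The terms $T_2$ and $T_3$ do not depend on the adversary. The difference $\widetilde G_i-\E G_i$ equals $G_i-\E G_i$ if the message is kept, and has Frobenius norm at most $1$ otherwise. By independence,
\[
\E\|T_2\|_F^2\leq\sum\beta_i^2\,\E\|\widetilde G_i-\E G_i\|_F^2\leq\frac{Dq\nu^2+\zeta^2}{\alpha^2n}.
\]
For $\|E\|_F=1$, Cauchy--Schwarz gives $\E[\ip{G_i}E\mathbf 1\{\|G_i\|_F>R\}]\leq\zeta\sqrt{1+\nu^2}$. Hence $\|T_3\|_F^2\leq2\zeta^2/\alpha^2$. The lemma follows from $(x+y+z)^2\leq3(x^2+y^2+z^2)$.
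\end{proof}

\begin{lemma}[Retaining a neuron]\label{lem:retain}
Fix $a\in[r]$. Conditionally on any earlier history, one execution of Step 1 gives $\|U_J^\top w_a^{\otimes J}\|^2\geq1/2$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Write $w=w_a$ and $c_j=c_j(b_a)$, and take $\beta$ from Lemma~\ref{lem:dual}. At order $j$, define
\[
u=Q^\top w^{\otimes j},\qquad \ell=1-\|u\|^2 .
\]
Initially $\ell=0$. Passing to the next order leaves $\ell$ unchanged, because $\|w\|=1$. A round increases $\ell$ by exactly $\|(I-AA^\top)u\|^2$. Each order starts with $D\leq kd$, so there are at most $J\lceil\log_2d\rceil$ rounds.

Consider one round, and condition on the history before it. Whatever the adversary has done, $Q$ and $U_1$ have orthonormal columns. By Lemma~\ref{lem:sums}(a), the entries of $\Psi$ are orthonormal. Bessel's inequality and \eqref{eq:Y4} give
\begin{equation}\label{eq:bessel}
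\|\E G_i\|_F\leq\|\widetilde Y\|_{L^2}\leq1,\qquad \big\|\E G_i-L^{-1}\E[F_i(X)\Psi]\big\|_F\leq\|\widetilde Y-Y/L\|_{L^2}\leq\zeta .
\end{equation}
Since $|\widetilde Y|\leq1/\zeta$, the variance condition of Lemma~\ref{lem:span} holds with $\nu^2=1/(\zeta^2\tau)$. Recall that $q\leq2k$, $D\leq kd$, $\zeta^4=1/k$ and $\tau\geq4k^3(1+d/n)$. These give
\[
\frac{1+Dq\nu^2}{\zeta^2D'}\leq\frac{1/k+4k\nu^2}{\zeta^2}\leq2\zeta^2,\qquad \frac{Dq\nu^2}{n}\leq\zeta^2 .
\]
The bound in Lemma~\ref{lem:span} is therefore at most $18\zeta^2/\alpha^2$.

By the choice of $\beta$ and Lemma~\ref{lem:sums}(b),
\[
\sum_{i\in\cH}\beta_i\,\E[F_i(X)\Psi]=\E[\phi_{\theta_a}(X)\Psi]=uz^\top,
\]
where $z=c_1$ for $j=1$, and $z=(\omega_jc_j,\ \omega_{j+1}c_{j+1}U_1^\top w)$ for $j\geq2$. By \eqref{eq:bessel}, $uz^\top/L$ is within $\zeta/\alpha$ of $\sum\beta_i\E G_i$. Since $(\sqrt{18}+1)^2\leq28$, we obtain
\[
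\frac{\|z\|^2}{L^2}\,\E\|(I-AA^\top)u\|^2\leq\frac{28\zeta^2}{\alpha^2}.
\]

Suppose that $\ell\leq1/2$ at the start of the round. If $j\geq2$, then $\|U_1^\top w\|^2\geq1/2$, because $\ell$ never decreases. In both cases Lemma~\ref{lem:hermite} gives $\|z\|^2\geq\gamma^2/4$. The expected increase of $\ell$ is then at most $112L^2/(\alpha^2\gamma^2\sqrt k)$.

Now sum the increases over all rounds that start with $\ell\leq1/2$. By \eqref{eq:k}, this sum has expectation at most $1/4$. It exceeds $1/2$ whenever the final value of $\ell$ does. Markov's inequality completes the proof.
\end{proof}

\section{Decoding the Subspaces}\label{app:decode}

\begin{lemma}[One sampling step]\label{lem:step}
Let $\|M\|_F=1$, let $v$ be a top right singular vector of $M$, and let $w$ be a unit vector with $\min_\pm\|v\pm w\|>\eta$. Then, for $g\sim\mathcal N(0,I_d)$,
\[
\E\big[\|Mg\|\,|\ip wg|\big]\leq1-\eta^2/108 .
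\]
\end{lemma}

\begin{proof}
Let $\Delta=M^\top M-ww^\top$, which has trace zero. Among rank-one orthogonal projections, $vv^\top$ is closest to $M^\top M$ in Frobenius norm. Hence $\|vv^\top-ww^\top\|_F\leq2\|\Delta\|_F$, and
\[
\eta^2<2-2|\ip vw|\leq2-2\ip vw^2=\|vv^\top-ww^\top\|_F^2\leq4\|\Delta\|_F^2 .
\]
Put $x=\|Mg\|$, $y=|\ip wg|$ and $Z=x^2-y^2=g^\top\Delta g$. Then $\E x^2=\E y^2=1$, and $\E x^4,\E y^4\leq3$. The moment formulas for Gaussian quadratic forms give
\[
\E Z^2=2\|\Delta\|_F^2,\qquad \E Z^4=12(\tr\Delta^2)^2+48\tr\Delta^4\leq15(\E Z^2)^2 .
\]
By H\"older's inequality,
\[
\E Z^2=\E[(x-y)(x+y)Z]\leq\|x-y\|_{L^2}\cdot2\cdot3^{1/4}\cdot15^{1/4}\|Z\|_{L^2}.
\]
Since $4\sqrt{45}\leq27$, it follows that $2\|\Delta\|_F^2\leq27\,\E(x-y)^2=54(1-\E[xy])$. Thus $1-\E[xy]\geq\|\Delta\|_F^2/27\geq\eta^2/108$.
\end{proof}

\begin{lemma}[Decoding]\label{lem:decode}
Consider any tensor train with $k_J\leq k$, and any unit vector $w$ with $\|U_J^\top w^{\otimes J}\|^2\geq1/2$. With probability at least $1/(4k)$, one run of the sampler records a vector within $\eta$ of $w$ or of $-w$.
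\end{lemma}

\begin{proof}
Each core preserves norms, so $\|M_j\|_F=1$ and the sampler is well defined. Let $\mathcal E$ be the event in the statement, and fix the starting vector $x_J=e$.

Write $\E_0$ for expectation when the same recursion is driven by independent standard Gaussians $g_J,\dots,g_1$. Put
\[
W=\prod_{j=1}^J\|M_jg_j\|,\qquad W_\star=\prod_{j=1}^J|\ip w{g_j}|.
\]
The true law of the sampler has density $W^2$ relative to this Gaussian law, and $\E_0W_\star^2=1$. Contracting the last index of $U_jx_j$ with $g_j$ gives $U_{j-1}M_jg_j$. By induction, $W=|\ip{U_Je}{g_1\otimes\dots\otimes g_J}|$. Since $\E_0[g_j\ip w{g_j}]=w$,
\[
|\ip{U_Je}{w^{\otimes J}}|\leq\E_0[WW_\star]=\E_0[WW_\star\mathbf 1_{\mathcal E}]+\E_0[WW_\star\mathbf 1_{\mathcal E^c}].
\]

By Cauchy--Schwarz, the first term is at most $\Prob(\mathcal E\mid x_J=e)^{1/2}$. The second term equals
\[
\E_0\prod_{j=1}^J\Big(\mathbf 1\{\textstyle\min_\pm\|v_j\pm w\|>\eta\}\,\|M_jg_j\|\,|\ip w{g_j}|\Big).
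\]
Here $M_j$ and $v_j$ depend only on $g_{j+1},\dots,g_J$. We integrate over $g_1,g_2,\dots,g_J$ in this order and apply Lemma~\ref{lem:step} each time. The second term is thus at most $e^{-J\eta^2/108}\leq1/(5\sqrt k)$.

Taking the root mean square over the $k_J$ choices of $e$ gives
\[
\frac{1}{\sqrt{2k}}\leq\frac{\|U_J^\top w^{\otimes J}\|}{\sqrt{k_J}}\leq\Prob(\mathcal E)^{1/2}+\frac1{5\sqrt k}.
\]
The claim follows because $1/\sqrt2-1/5\geq1/2$.
\end{proof}

\begin{lemma}[Candidates]\label{lem:cand}
With probability at least $1-\delta/3$, every $\theta_a$ is within distance $2\eta$ of $\cC$.
\end{lemma}

\begin{proof}
Fix $a$. By Lemmas~\ref{lem:retain} and~\ref{lem:decode}, each repetition of Steps 1 and 2 records a vector within $\eta$ of $\pm w_a$ with conditional probability at least $\frac12(1-e^{-1})\geq\frac14$. All repetitions therefore fail with probability at most $\alpha\delta/3$. The bias grid has points within $\eta$ of both $b_a$ and $-b_a$. A union bound over the $r\leq1/\mu\leq1/\alpha$ neurons completes the proof.
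\end{proof}

\section{Selection and Proof of Theorem~\ref{thm:main}}\label{app:select}

\begin{lemma}[Hyperplane test]\label{lem:test}
Let $\theta$ and $\theta'$ have biases in $[-B,B]$, and put $\Lambda(\theta,\theta')=\E[\chi_\theta(X)\phi_{\theta'}(X)]$. Then $0\leq\Lambda(\theta,\theta')\leq1$. Moreover,
\[
\dist(\theta,\theta')\leq2\eta\ \Longrightarrow\ \Lambda(\theta,\theta')\geq1-\xi,\qquad
\dist(\theta,\theta')>\eps/8\ \Longrightarrow\ \Lambda(\theta,\theta')\leq\xi .
\]
\end{lemma}

\begin{proof}
Write $\theta=(v,b)$ and $\theta'=(w,b')$. Put $c=\ip vw$, $\varsigma=\sqrt{1-c^2}$ and $y=b'-cb$. Then $\ip wX=c\ip vX+\varsigma Z$, where $Z\sim\mathcal N(0,1)$ is independent of $\ip vX$. The Gaussian density cancels, so
\[
\Lambda=\E_Z\int s^{-2}\rho''\Big(\frac{t-b}{s}\Big)(ct+\varsigma Z-b')_+\,dt=|c|\,\E\,\rho\Big(\frac{y-\varsigma Z}{cs}\Big),
\]
with $\Lambda=0$ if $c=0$. The second equality follows by integrating by parts twice. This is valid because $\rho$ has compact support and a Lipschitz derivative. Thus $0\leq\Lambda\leq1$, and $\Lambda$ is unchanged when $\theta'$ is replaced by $-\theta'$.

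\emph{Close hyperplanes.} Choose the sign so that $\|\theta-\theta'\|\leq2\eta$. Then $c\geq1-2\eta^2\geq1/2$, $\varsigma\leq2\eta$, and $|y|\leq2\eta+2B\eta^2\leq3\eta$. Since $\rho(t)\geq1-2t^2$ for all $t$,
\[
\Lambda\geq c-\frac{2(y^2+\varsigma^2)}{cs^2}\geq1-\frac{54\eta^2}{s^2}\geq1-\xi .
\]

\emph{Distant hyperplanes.} Choose the sign so that $c\geq0$. Then $\|v-w\|\leq\sqrt2\,\varsigma$ and $|b-b'|\leq|y|+B\varsigma$. Hence
\[
\max\{|y|,\varsigma\}>\frac{\eps}{8(3+B)}=\frac s\xi .
\]
We also have $\Lambda\leq\Prob(\varsigma Z\in[y-s,y+s])$. If $\varsigma=0$, then $|y|>s$ and this probability vanishes. Otherwise, the density of $\varsigma Z$ at $t$ is at most $\min\{1/(2\varsigma),1/(4|t|)\}$. Either $\varsigma>s/\xi$, or $|t|\geq s/(2\xi)$ throughout the interval. In both cases the density is at most $\xi/(2s)$ on the interval, so $\Lambda\leq\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
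Condition on $\cC$. For $i\in\cH$ and $\theta\in\cC$, put
\[
y_i(\theta)=\E[Y\chi_\theta(X)]=\sum_ah_{ia}\Lambda(\theta,\theta_a).
\]
We have $|\chi_\theta|\leq8/(s^2\varphi(B+1))$. By the sub-Gaussian Hoeffding inequality \cite{Ver18} and a union bound, with probability at least $1-\delta/3$ all the estimates satisfy $|\widehat y_i(\theta)-y_i(\theta)|\leq\xi$. We work on this event and on the event of Lemma~\ref{lem:cand}.

\medskip
\noindent\textbf{Honest bids.} By Lemma~\ref{lem:test}, the neurons farther than $\eps/8$ from $\theta$ contribute at most $\xi$ to $|y_i(\theta)|$. Hence
\begin{equation}\label{eq:upper}
t_i(\theta)\leq\sum_{a:\,\dist(\theta,\theta_a)\leq\eps/8}|h_{ia}|\qquad(i\in\cH).
\end{equation}
Now suppose that $\theta$ is within $2\eta$ of a true neuron. The vector $z=(\Lambda(\theta,\theta_a))_a$ then has $\|z\|_\infty\geq1-\xi$. Since $t_i(\theta)\geq|\ip{\bh_i}z|-3\xi$, Assumption~\ref{as:div} gives
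\begin{equation}\label{eq:lower}
\sum_{i\in\cH}t_i(\theta)\geq\alpha n(1-\xi)-3\xi m\geq\alpha n\Big(1-\frac\eps2\Big)\geq\frac{\alpha n}{1+\eps}.
\end{equation}

\medskip
\noindent\textbf{Recovery.} Suppose that a candidate $\theta$ is not skipped. The points of the current set $\Theta\cup\{\theta\}$ are then pairwise more than $\eps/4$ apart. Each true neuron is therefore within $\eps/8$ of at most one of them. By \eqref{eq:upper}, the bids of an honest client on this set total at most $\|\bh_i\|_1\leq1$. So every honest bid on $\theta$ is collected.

By Lemma~\ref{lem:cand}, each $\theta_a$ has a candidate within distance $2\eta$. This candidate is either skipped or, by \eqref{eq:lower}, accepted. In both cases $\theta_a$ is within $\eps/4+2\eta\leq\eps/2$ of $\Theta$. This proves (i).

\medskip
\noindent\textbf{Width.} At most $r$ points of $\Theta$ lie within $\eps/8$ of a true neuron. By \eqref{eq:upper}, every other point receives only zero bids from honest clients. Each such point thus costs the adversaries at least $\mu m/(1+\eps)$, out of a total budget of $f$. This proves (ii). The budgets of all clients total $n$, so $|\Theta|\leq(1+\eps)/\alpha$ on every outcome.

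\medskip
\noindent\textbf{Prediction.} The ReLU is $1$-Lipschitz, so $\|\phi_\theta-\phi_{\theta'}\|_{L^2}\leq\|\theta-\theta'\|$. By (i), each true neuron is within $\eps/2$ in $L^2$ of a coordinate of $\Phi_\Theta$. Hence, for each honest $i$, some head with $\|\bh\|_1\leq1$ approximates $F_i$ with squared error at most $\eps^2/4$.

Up to a term that does not depend on $\bh$, this squared error equals
\[
\bh^\top\E[\Phi_\Theta\Phi_\Theta^\top]\bh-2\bh^\top\E[Y\Phi_\Theta].
\]
The empirical loss has the same form, with sample averages. All entries being averaged have sub-exponential norm $O(L^2)$. By Bernstein's inequality \cite{Ver18} and the choice of $\tau'$, with probability at least $1-\delta/3$ all these averages are within $\eps^2/12$ of their means, for all honest clients. The two quadratic functions then differ by at most $\eps^2/4$ on the unit $\ell_1$ ball. Adding the approximation, estimation and optimization errors gives
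\[
\|\widehat F_i-F_i\|_{L^2}^2\leq\frac{\eps^2}4+2\cdot\frac{\eps^2}4+\frac{\eps^2}4=\eps^2 .
\]
This proves (iii). The three failure probabilities sum to $\delta$.

\medskip
\noindent\textbf{Complexity.} Let $P_0=(1+\sigma)e^{B^2}\log(nd/\delta)/(\alpha\eps)$. The quantities $L$, $1/\eta$ and $1/\varphi(B+1)$ are polynomial in $P_0$. So $k\leq J^8\poly(P_0)$ and $J=O(\eta^{-2}\log P_0)$. It follows that $k$, $N$, $|\cC|$, $\tau'$ and the number of rounds are polynomial in $P_0$. A message in Step 1 has at most $2k^2d$ entries and uses $\tau$ samples. This gives the bounds on samples and communication.

The matrices $Q$ and $Q\otimes U_1=(Q\otimes I_d)(I_D\otimes U_1)$ are tensor trains with cores of polynomial size. By Lemma~\ref{lem:sums}(c), $\Psi$ can be computed in polynomial time. To draw $g_j$ in Step 2, choose an eigenvector of $M_j^\top M_j$ with probability equal to its eigenvalue. Give $g_j$ a coordinate along it that is a $\chi_3$ variable with a random sign, and standard Gaussian coordinates in the orthogonal directions. Step 4 is a convex quadratic program. The total cost is $P\cdot\poly(n,d)$.
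\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m_0=\mu m$. Form $K^\star$ disjoint groups of $m_0$ clients. At least $m-rm_0\geq0$ clients are left over. Clients in group $l$ run the protocol on data with $Y=(X_l)_+$, and the leftover clients run it with $Y=0$.

Let $I\subseteq[K^\star]$ have size $r$. Declare the groups in $I$ honest, together with $m-rm_0$ leftover clients, whose heads are zero. The remaining $f$ clients are adversarial. This is an instance with neurons $(e_l,0)$, $l\in I$. It satisfies Assumption~\ref{as:div} because $\frac1m\sum_{i\in\cH}|\ip{\bh_i}z|=\mu\|z\|_1$. The law of the published representation $\Phi$ does not depend on $I$.

Let $\Pi$ be the orthogonal projection onto the subspace of $\R^d$ formed by the vectors $\E_X[X\ip{\bh}{\Phi(X)}]$, as $\bh$ varies. Its rank is at most $K$. This is clear for a map into $\R^K$. For a ReLU layer it holds because $\E[X\phi_{\pm(v,b)}(X)]$ is a multiple of $v$. Since $\E[X(X_l)_+]=e_l/2$, Bessel's inequality gives
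\[
\mathrm{err}_l:=\min_{\bh}\big\|\ip{\bh}{\Phi}-(X_l)_+\big\|_{L^2}^2\geq\frac14\|(I_d-\Pi)e_l\|^2 .
\]
Summing over $l$ yields $\sum_{l\leq K^\star}\mathrm{err}_l\geq(K^\star-K)/4$.

The honest-average error in instance $I$ is $\mu\sum_{l\in I}\mathrm{err}_l$. For uniformly random $I$, its expectation is at least $\mu\cdot\frac r{K^\star}\cdot\frac{K^\star-K}{4}$. Some $I$ therefore attains this bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:breakdown}]
We always have $|\Theta|\leq(1+\eps)/\alpha<K+1$. The condition on $f/n$ says that $\alpha n/m\leq\mu$. So Assumption~\ref{as:div} holds with $\alpha n/m$ in place of $\mu$, and Theorem~\ref{thm:main} applies. For the converse, apply Theorem~\ref{thm:lower} with $\mu=1/r$. Then $K^\star=\lfloor rn/m\rfloor\geq K+1$, and the bound is at least $1/(4(K+1))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alone}]
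Let $F$ and $F'$ range over bias-free networks with $r/2$ neurons each and output weights of $\ell_1$ norm at most $1$. Let $\theta_1,\dots,\theta_r$ be their neurons. The $2r$ honest clients hold the functions
\[
\tfrac13\big(F+F'\pm\phi_{\theta_a}\big),\qquad a\in[r].
\]
Their heads have $\ell_1$ norm at most $1$. The two heads with index $a$ differ by $\frac23e_a$. Hence $\frac1m\sum_i|\ip{\bh_i}z|\geq\|z\|_1/(3r)$, and Assumption~\ref{as:div} holds with $\mu=1/(3r)$.

Fix a client. By symmetry, assume that its extra neuron $\theta_a$ belongs to $F'$. Given samples of an arbitrary unknown $F$, choose $F'$ ourselves. We can then compute this client's label from each sample and run its algorithm. If the output $\widehat F$ has error $\eps/3$, then $3\widehat F-F'\mp\phi_{\theta_a}$ approximates $F$ with error $\eps$.
\end{proof}

\end{document}
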